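# Sampling Large Graphical Models from a Single Minibatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minibatch Gibbs samplers save work on large factor graphs by drawing a fresh random subset of the factors at every step. In this paper, we ask what happens if the minibatch is drawn once and never replaced. Consider a model with total maximum energy $\Psi$ and local maximum energy $L$, whose Gibbs sampler has spectral gap $\gamma$. We show that a sample from one reweighted minibatch of expected size $\Psi L/(4\varepsilon\sqrt\gamma)$ is within total variation distance $\varepsilon$ of the target, even when the individual minibatch models are far from it. We also show that this is optimal at constant accuracy: for models with a known prior, every sampler, however adaptive, must read $\Omega(\Psi\min(\Psi,L/\sqrt\gamma))$ factors in the worst case. For $n$ variables with bounded local energy and a gap of order $1/n$, the number of factors needed for one sample is therefore $\Theta(n^{3/2})$, where earlier guarantees give $O(n^2)$.

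## 1 Introduction

Gibbs sampling draws from a graphical model by resampling one variable at a time. Each update reads all the factors adjacent to that variable, which is expensive on dense graphs. De Sa, Chen and Wong [1] showed that a random minibatch of the factors can be used instead. Their MIN-Gibbs algorithm is unbiased, and its batch size depends on the total energy $\Psi$ of the factors rather than on their number.

These savings are per iteration, and a chain runs for many iterations before it yields one sample. Given only the spectral gap, the available bounds on the total number of factors read are all of order $\Psi^2$ or larger. For a dense pairwise model with $\Psi=\Theta(n)$, that is the size of the whole graph.

The alternative discussed in [1] is *pruning*, in which the graph is simplified once and then used in place of the original. It is set aside there because it is biased. However, the energy estimator of MIN-Gibbs itself defines a randomly pruned graph. How biased is a sample from that graph, and does redrawing the minibatch reduce the number of factors that must be read?

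**Table 1.** Expected number of factors read for one sample at constant accuracy, without a warm start. The last column takes $L=\Theta(1)$, $\Psi=\Theta(n)$ and $\gamma=\Theta(1/n)$.

| Method | Factors read | Example |
|---|---|---|
| Poisson-Gibbs [2], started from the prior | $O(\Psi L^2/\gamma)$ | $O(n^2)$ |
| One batch of the size used by MIN-Gibbs [1] | $O(\Psi^2)$ | $O(n^2)$ |
| Frozen minibatch (Theorem 1) | $O(\Psi\min(\Psi,L/\sqrt\gamma))$ | $O(n^{3/2})$ |
| Any sampler (Theorem 2) | $\Omega(\Psi\min(\Psi,L/\sqrt\gamma))$ | $\Omega(n^{3/2})$ |

We answer both questions. Our contributions are as follows.

- We bound the bias of a single frozen minibatch using only $\Psi$, $L$ and the spectral gap of the original chain. There is no further dependence on degrees, arities or domain sizes.
- We prove a matching lower bound for all adaptive samplers. In terms of these three parameters, redrawing gains at most a constant factor.
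- For a complete bipartite Ising model with bounded local energy, we show that the best random pruning has $\Theta(n^{3/2})$ edges, while every deterministic pruning needs $\Omega(n^2)$.

These results have two limitations. First, they count factors read, not running time: we reduce sampling a dense model to sampling a sparse one, but do not prove that the sparse one inherits the spectral gap. Second, unless $L^2\ge3\Psi$, the lower bound for all samplers uses a known non-uniform prior that is not counted in $L$ or $\Psi$.

### 1.1 Background and Definitions

Let $\Omega=\{1,\dots,D\}^n$ with $D\ge2$. A *model* consists of a strictly positive distribution $\mu$ on $\Omega$, called the prior, and a finite family $\Phi$ of factors. Each factor $\phi$ depends only on a declared nonempty set of variables, its scope, and has a declared bound $M_\phi>0$ with $0\le\phi\le M_\phi$. The target is
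$$\pi(x)=\frac{\mu(x)e^{\zeta(x)}}{Z},\qquad \zeta(x)=\sum_{\phi\in\Phi}\phi(x).$$
The prior is the part of the model that is not subsampled. The setting of [1] is that of uniform $\mu$.

**Definition 1.** Let $A[i]$ be the set of factors whose scope contains $i$. As in [1], the *total* and *local maximum energies* are
$$\Psi=\sum_{\phi\in\Phi}M_\phi,\qquad L=\max_i\sum_{\phi\in A[i]}M_\phi .$$

The Gibbs sampler picks $i$ uniformly and resamples $x_i$ given the other variables $x_{-i}$. Its *spectral gap* $\gamma$ is the largest constant such that, for all $f$,
$$\gamma\operatorname{Var}_\pi(f)\le\frac1n\sum_{i=1}^n\mathbf E_\pi\big[\operatorname{Var}_\pi(f\mid x_{-i})\big].\tag{1}$$
Taking $f$ to depend on one variable shows that $\gamma\le1/n\le L/\Psi$.

**Definition 2.** A *sampler* is a randomized algorithm that is given $\mu$, the scopes and the bounds $M_\phi$. It may read factors adaptively, and reading a factor reveals the whole function. Let $Q(\Psi,L,\gamma)$ be the infimum of those $q$ for which some sampler has the following guarantee. On every model with energies at most $\Psi$ and $L$ and gap at least $\gamma$, it reads at most $q$ factors in expectation, and its output law is within total variation distance $1/4$ of $\pi$.

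### 1.2 Related Work

Our starting point is the bias-adjusted Poisson estimator of [1], which we use unchanged. Zhang and De Sa [2] made the minibatch depend on the state. Their Poisson-Gibbs chain reads $O(L^2)$ factors per step and has gap $\Omega(\gamma)$, and their state-dependent distribution appears in our proof of Lemma 1. Zhang, Cooper and De Sa [3] bound from below the batch size of one step of a stateless exact Metropolis–Hastings method. Johndrow, Pillai and Smith [4] prove lower bounds for subsampling Markov chains on statistical posteriors. Our lower bound concerns arbitrary algorithms and the cost of the first sample. Chewi et al. [5] show that initialization also matters in a different, gradient-oracle model.

Cut sparsifiers [6] and Bayesian coresets [7] replace a model by a smaller one that is itself accurate. Campbell [8] shows that importance-weighted coresets must keep a constant fraction of the data to achieve this. Feng, Guo and Zhang [9] sparsify zero-field ferromagnetic Ising models in total variation when the edge strength is a constant, and note that their argument fails for weak edges. We require accuracy only after averaging over the subsample, as in domain sparsification for distributions on subsets [10].

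Lin, Smith and Zhao [11] show that Gibbs samplers can tolerate local errors of order $n^{-1/2}$, rather than $n^{-1}$, under entropy factorization. The step from Lemma 1 to Theorem 1 is a spectral-gap version of that phenomenon. To our knowledge, the rate $\Psi L/\sqrt\gamma$ and both of our lower bounds are new.

## 2 Frozen-Minibatch Sampling

In this section we present the algorithm and bound its bias. Fix an expected batch size $\lambda$ and put $\kappa=\lambda/\Psi$. For a vector of counts $s=(s_\phi)$, define
$$W_s(x)=\prod_{\phi\in\Phi}\Big(1+\frac{\phi(x)}{\kappa M_\phi}\Big)^{s_\phi},\qquad Z_s=\sum_x\mu(x)W_s(x),\qquad \pi_s=\frac{\mu W_s}{Z_s}.$$
The function $\log W_s$ is the estimator of [1]. The model $\pi_s$ involves only the factors with $s_\phi>0$.

> **Algorithm 1: Frozen-minibatch sampling**
>
> **given:** expected batch size $\lambda$
>
> 1. **sample** $s_\phi\sim\mathrm{Poisson}(\kappa M_\phi)$ independently for all $\phi$
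> 2. **read** the factors with $s_\phi>0$ and discard the rest
> 3. **output** a sample from $\pi_s$

The algorithm reads at most $\lambda$ factors in expectation, and its output law is $\bar\pi=\mathbf E[\pi_s]$. The weight $W_s(x)$ has mean $e^{\zeta(x)}$ and relative variance at most $e^{\Psi^2/\lambda}-1$, which explains the batch size $\Psi^2$ in Table 1. For smaller batches this variance can be enormous. However, the only source of bias is the random normalizer $Z_s$, and its effect varies slowly with $x$.

**Lemma 1.** *Let $R=\bar\pi/\pi$. If $x$ and $y$ differ in one variable, then $R(y)\le e^{L/\kappa}R(x)$. For arbitrary $x$ and $y$, we have $R(y)\le e^{\Psi/\kappa}R(x)$.*

*Proof.* For a vector of rates $r$, let $P_r$ be the law of independent Poisson counts with those rates, and let $G(r)=\mathbf E_{s\sim P_r}[1/Z_s]$. Put $r^x_\phi=\kappa M_\phi+\phi(x)$. The Poisson mass function gives
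$$P_{\kappa M}(s)\,W_s(x)=e^{\zeta(x)}P_{r^x}(s).\tag{2}$$
Hence $R(x)=Z\,G(r^x)$.

Raising one count by one multiplies $Z_s$ by a number in $[1,1+1/\kappa]$. (This stability of the normalizer is familiar from the exponential mechanism [12].) If $r\le r'$, a sample of $P_{r'}$ is a sample of $P_r$ plus independent extra counts, whose total $N$ is Poisson with mean $\|r'-r\|_1$. Therefore
$$G(r)\ \ge\ G(r')\ \ge\ G(r)\,\mathbf E\big[(1+1/\kappa)^{-N}\big]=G(r)\,e^{-\|r'-r\|_1/(\kappa+1)}.$$
Take $r$ to be the coordinatewise minimum of $r^x$ and $r^y$. Then $G(r^y)\le G(r)\le e^{\|r^x-r\|_1/\kappa}G(r^x)$. Finally, $\|r^x-r\|_1=\sum_\phi(\phi(x)-\phi(y))_+$ is at most $\Psi$, and is at most $L$ if only one variable differs. ∎

Within one minibatch, the error in a local energy can have standard deviation of order $\sqrt{L/\kappa}$. Lemma 1 says that only the square of this quantity survives averaging. The spectral gap turns this local statement into a global one.

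**Theorem 1.** *For every model and every $\lambda>0$,*
$$\|\bar\pi-\pi\|_{\mathrm{TV}}\le\frac{\Psi}{4\lambda}\min\Big(\Psi,\frac{L}{\sqrt\gamma}\Big).$$
*Moreover, if $\lambda\ge\Psi L/\sqrt\gamma$, then $\chi^2(\bar\pi\,\|\,\pi)\le1/3$.*

The guarantee is for one sample per minibatch. Several samples from the same $\pi_s$ each have law $\bar\pi$, but they are dependent.

**Combining methods.** The second statement says that Algorithm 1 provides a warm start. Handing its output to Poisson-Gibbs makes the dependence on the accuracy logarithmic.

**Corollary 1.** *If $L\ge1$ and $0<\varepsilon\le1/2$, a sample within total variation distance $\varepsilon$ of $\pi$ can be drawn by reading*
$$\frac{\Psi L}{\sqrt\gamma}+O\Big(\frac{L^2}{\gamma}\log\frac1\varepsilon\Big)$$
*factors in expectation.*

## 3 Optimality Among All Samplers

In the example of Table 1, the first term of Corollary 1 has order $n^{3/2}$ and the second has order $n$. Could an adaptive method, such as annealing, find a warm start more cheaply? The next theorem shows that in general it cannot.

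**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $L\ge1$, $\Psi\ge CL$ and $0<\gamma\le L/(C\Psi)$,*
$$c\,\Psi\min\Big(\Psi,\frac L{\sqrt\gamma}\Big)\ \le\ Q(\Psi,L,\gamma)\ \le\ \Psi\min\Big(\Psi,\frac L{\sqrt\gamma}\Big).$$
*The lower bound holds for binary variables. If $L^2\ge3\Psi$, it also holds when the prior is required to be uniform.*

Since every model has $\gamma\le L/\Psi$, the condition on $\gamma$ gives up only a constant factor.

To prove the lower bound, we split $n=bd$ spins into $d$ groups of size $b\ge d$. A hidden word $a\in\{\pm1\}^d$ applies a field of order $a_g/b$ to each spin in group $g$. One factor then reveals $O(1/(bL)^2)$ nats about $a$, so learning $a$ takes $\Omega(db^2L^2)$ reads.

The difficulty is to design the prior. It must amplify these weak fields so much that one sample identifies $a$, among exponentially many candidates. Yet none of the wrong candidates may trap the Gibbs sampler. We first solve this problem for a continuous vector $w$ that controls the group averages.

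Fix a code $\mathcal C\subset\{\pm1\}^d$ with pairwise Hamming distances at least $d/4$ and $|\mathcal C|\ge e^{d/8}$. A greedy choice gives one, because by Hoeffding's inequality a ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of the cube. Put $\Lambda=128$.

**Lemma 2.** *There is a finite measure $\nu$ on $[-1,1]^d$ with the following property. For every $a\in\mathcal C$, the probability measure $\nu_a(dw)\propto e^{\Lambda a\cdot w}\nu(dw)$ satisfies, for all smooth $f$,*
$$\mathbf E_{\nu_a}\big[(f(w)-f(a))^2\big]\le\frac3d\,\mathbf E_{\nu_a}\big[\|\nabla f\|_2^2\big].$$

The measure $\nu$ consists of a small central box, with a segment joining each point of the box to its nearest codeword. Under $\nu_a$, the weight grows along the segments that lead to $a$ and decays along all the others. We then transfer the construction to spins.

**Lemma 3.** *Let $b\ge d\ge3000$ and $\eta=\operatorname{artanh}(2\Lambda/b)$. There is a strictly positive prior $\mu$ on $\{\pm1\}^{d\times b}$ such that the distributions*
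$$\pi^a(x)\propto\mu(x)\exp\Big(\eta\sum_{g,j}a_gx_{gj}\Big),\qquad a\in\mathcal C,$$
*all have spectral gap at least $1/(7b^2)$. Moreover, there is one decoder that, for every $a$, recovers $a$ from a sample of $\pi^a$ with probability at least $0.9$.*

## 4 Pruning an Ising Model

The prior in Lemma 3 is specially constructed. If we ask for a pruned graph rather than an arbitrary sampler, the exponent $3/2$ is already optimal for a standard model, and so is the dependence on $\varepsilon$.

Consider the complete bipartite Ising model with visible spins $v\in\{\pm1\}^n$, hidden spins $x\in\{\pm1\}^n$, and the $n^2$ factors $(L/n)\mathbf 1[x_i=v_j]$. A *query* fixes $v$, adds a field $h\sum_ix_i$ to the energy, and asks for a sample of $x$.

A *pruning* keeps a set $S$ of edges. It may put any real function of the two endpoints on each kept edge, and may add any unary terms. It is chosen with full knowledge of the model, but before the query. A random pruning is *$\varepsilon$-accurate* if, for every query, its answer averaged over the pruning is within total variation distance $\varepsilon$ of the true answer.

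**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for $n\ge1/c$, $L\ge1$ and $0<\varepsilon\le c$.*

1. *Some $\varepsilon$-accurate random pruning has $\mathbf E|S|\le\min(n^2,L^2n^{3/2}/\varepsilon)$.*
2. *Every $\varepsilon$-accurate random pruning has $\mathbf E|S|\ge c\min(n^2,L^2n^{3/2}/\varepsilon)$.*
3. *Every $\varepsilon$-accurate deterministic pruning has $|S|\ge cn^2$.*

Averaging is therefore essential. For fixed $L$ and $\varepsilon$ and large $n$, each graph with $O(n^{3/2})$ edges fails on some query, but a mixture of such graphs answers every query accurately.

## 5 Conclusion

We studied the sampler obtained by drawing the minibatch of MIN-Gibbs only once. Its bias is at most $\Psi L/(4\lambda\sqrt\gamma)$, and in the worst case no sampler improves on its number of reads by more than a constant factor. The same minibatch is an optimal pruning of a dense Ising model.

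Two questions remain open. One is whether this number of reads can be achieved in polynomial time from the spectral gap alone. The other is whether Theorem 2 holds for pairwise models with a uniform prior and bounded $L$.

## Appendix A. Proofs

### Proof of Theorem 1

Suppose a random variable $X$ takes values in $[u,ue^\alpha]$, where $u>0$. Expanding $\mathbf E[(ue^\alpha-X)(X-u)]\ge0$ and using the AM–GM inequality gives $(1+e^\alpha)\mathbf EX\ge2\sqrt{e^\alpha\mathbf E[X^2]}$. This yields a form of Kantorovich's inequality:
$$\operatorname{Var}(X)\le\tanh^2(\alpha/2)\,\mathbf E[X^2]\le\tfrac14\alpha^2\,\mathbf E[X^2].\tag{3}$$

Let $f=\sqrt R$, so that $\mathbf E_\pi[f^2]=1$. By Cauchy–Schwarz,
$$\|\bar\pi-\pi\|_{\mathrm{TV}}=\tfrac12\mathbf E_\pi\big[|f-1|(f+1)\big]\le\sqrt{1-(\mathbf E_\pi f)^2}=\sqrt{\operatorname{Var}_\pi(f)}.$$
By Lemma 1, we can apply (3) conditionally on $x_{-i}$ with $\alpha=L/(2\kappa)$. Then (1) gives $\operatorname{Var}_\pi(f)\le L^2/(16\kappa^2\gamma)$. Applying (3) unconditionally with $\alpha=\Psi/(2\kappa)$ gives $\operatorname{Var}_\pi(f)\le\Psi^2/(16\kappa^2)$. Since $\kappa=\lambda/\Psi$, the first claim follows.

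The conditional argument applied to $R$ itself gives
$$\operatorname{Var}_\pi(R)\le\frac{L^2}{4\kappa^2\gamma}\big(1+\operatorname{Var}_\pi(R)\big).$$
If $\kappa\ge L/\sqrt\gamma$, it follows that $\chi^2(\bar\pi\,\|\,\pi)=\operatorname{Var}_\pi(R)\le1/3$. ∎

### Proof of Corollary 1

We use Poisson-Gibbs [2], and include a short analysis because our model has a prior. For this chain set $\kappa=4L$. A step picks $i$ uniformly, draws $s_\phi\sim\mathrm{Poisson}(\kappa M_\phi+\phi(x))$ for $\phi\in A[i]$, and resamples $x_i$ with weights $\mu W_s$. Obtaining the counts by thinning $\mathrm{Poisson}((\kappa+1)M_\phi)$ variables reads at most $5L^2$ factors in expectation.

Fix $i$, and restrict $W_s$ and $\zeta$ to $A[i]$. Let $y$ and $z$ range over the states that agree with $x$ outside $i$. By (2), the probability of moving from $x$ to $y$ is
$$e^{-\zeta(x)}\mu(y)\ \mathbf E_{s\sim P_{\kappa M}}\left[\frac{W_s(x)W_s(y)}{\sum_z\mu(z)W_s(z)}\right],$$
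so the chain is reversible for $\pi$. The Poisson generating function gives
$$\mathbf E[W_s(x)W_s(y)]\ge e^{\zeta(x)+\zeta(y)},\qquad \mathbf E[W_s(x)W_s(y)W_s(z)]\le e^{\zeta(x)+\zeta(y)+\zeta(z)+3L/\kappa+L/\kappa^2}.$$
Here $3L/\kappa+L/\kappa^2\le1$. By the inequality $\mathbf E[U/V]\ge(\mathbf EU)^2/\mathbf E[UV]$, each transition probability is at least $1/e$ times that of the Gibbs sampler.

The lazy version of this chain thus has nonnegative spectrum and gap at least $\gamma/(2e)$. Start it from the output of Algorithm 1 with $\lambda=\Psi L/\sqrt\gamma$. By Theorem 1, its distance to $\pi$ after $t$ steps is at most $e^{-\gamma t/(2e)}$. ∎

### Proof of Lemma 2

Let $B=[-1/8,1/8]^d$. For $y\in B$, let $z(y)$ be the first codeword that maximizes $z\cdot y$, and put $w(y,t)=y+t(z(y)-y)$. Define $\nu$ by
$$\int f\,d\nu=\int_B\Big[f(y)+d\cdot\int_0^1f(w(y,t))\,e^{-(3\Lambda d/4)t}\,\mathrm dt\Big]\mathrm dy .$$
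Fix $a\in\mathcal C$, and subtract a constant so that $f(a)=0$. Let $B_a=\{y\in B:z(y)=a\}$, and write $\langle F\rangle=\int_BF(y)e^{\Lambda a\cdot y}\,\mathrm dy$.

*The segments.* After tilting, the weight on the segment from $y$ is $d\,e^{\Lambda a\cdot y}e^{\beta t}$, where
$$\beta=\Lambda\big(a\cdot z(y)-a\cdot y-3d/4\big).$$
We have $|a\cdot y|\le d/8$, and $a\cdot z\le d/2$ for every other codeword $z$. Hence $\beta\ge16d$ on $B_a$, and $\beta\le-16d$ elsewhere. Put $F(t)=f(w(y,t))$ and
$$U(y)=d\int_0^1F^2e^{\beta t}\,\mathrm dt,\qquad V(y)=d\int_0^1\|\nabla f(w(y,t))\|_2^2\,e^{\beta t}\,\mathrm dt .$$
Since $\|z(y)-y\|_2^2\le2d$, we have $\int_0^1F'^2e^{\beta t}\,\mathrm dt\le2V(y)$. Now use
$$F(1)^2e^\beta-F(0)^2=\int_0^1(\beta F^2+2FF')e^{\beta t}\,\mathrm dt,\qquad |2FF'|\le\frac{|\beta|}2F^2+\frac2{|\beta|}F'^2 .$$
On $B_a$ we have $F(1)=0$, and elsewhere we use $F(1)^2\ge0$. This gives
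$$f^2+U\le V/d\quad\text{on }B_a,\qquad U\le f^2+V/d\quad\text{on }B\setminus B_a.\tag{4}$$

*The box.* Put $u_g=1/8-a_gy_g\in[0,1/4]$, so that $e^{\Lambda a\cdot y}\propto\prod_ge^{-\Lambda u_g}$. For a smooth function $H$ of one variable, integration by parts gives
$$\int_0^{1/4}(\Lambda u-1)H^2e^{-\Lambda u}\,\mathrm du\le\int_0^{1/4}2uHH'e^{-\Lambda u}\,\mathrm du\le\int_0^{1/4}\Big(\frac{\Lambda u}2H^2+H'^2\Big)e^{-\Lambda u}\,\mathrm du .$$
Applying this in each coordinate and summing, we get
$$\big\langle(\Lambda\|u\|_1/2-d)f^2\big\rangle\le\big\langle\|\nabla f\|_2^2\big\rangle .$$
If $y\notin B_a$, let $J$ be the set of coordinates where $z(y)$ and $a$ differ. From $z(y)\cdot y\ge a\cdot y$ we get $\sum_{g\in J}a_gy_g\le0$, so $\|u\|_1\ge|J|/8\ge d/32$. The coefficient of $f^2$ above is therefore at least $d$ outside $B_a$, and at least $-d$ on $B_a$. Thus
$$\langle f^2\mathbf 1_{B\setminus B_a}\rangle\le\langle f^2\mathbf 1_{B_a}\rangle+\tfrac1d\langle\|\nabla f\|_2^2\rangle\le\tfrac1d\langle V+\|\nabla f\|_2^2\rangle,\tag{5}$$
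where the last step uses (4).

Combining (4) and (5),
$$\langle f^2+U\rangle\le\tfrac1d\langle V\rangle+2\langle f^2\mathbf 1_{B\setminus B_a}\rangle\le\tfrac3d\langle\|\nabla f\|_2^2+V\rangle .$$
Dividing by the normalizer of $\nu_a$ proves the lemma. ∎

### Proof of Lemma 3

Let $\tau=\tanh\eta=2\Lambda/b\le1/10$, and let $m(u)=\tanh(\Lambda u/b)/\tau$ for $u\in[-1,1]$. Then $|m|\le1/2$ and $0\le m'\le1/2$. Define
$$\mu(x)\propto\int\prod_{g=1}^d\prod_{j=1}^b\Big[\cosh(\Lambda w_g/b)\,\frac{1+m(w_g)x_{gj}}2\Big]\,\nu(\mathrm dw).\tag{6}$$
The field multiplies each bracket by $1+\tau a_gx_{gj}$, up to a constant. Summing the result over $x_{gj}$ gives
$$\cosh(\Lambda w_g/b)\big(1+\tau a_gm(w_g)\big)=e^{\Lambda a_gw_g/b}.$$
So $\pi^a$ is obtained by drawing $w\sim\nu_a$ and then drawing the spins independently, those of group $g$ with mean
$$\tilde m_g=\frac{m(w_g)+\tau a_g}{1+\tau a_gm(w_g)}.$$
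From this formula, $|\tilde m_g|\le0.6$, $|\mathrm d\tilde m_g/\mathrm dw_g|\le1$, and $a_g\tilde m_g\ge a_gm(w_g)$.

*The gap.* We decompose the variance over the mixture, as Bauerschmidt and Bodineau [13] do for entropy. Let $\partial_if$ be half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$. Put $\Gamma=\sum_i(\partial_if)^2$ and $F(w)=\mathbf E[f\mid w]$.

The Efron–Stein inequality gives $\operatorname{Var}(f\mid w)\le\mathbf E[\Gamma\mid w]$. Also
$$\frac{\partial F}{\partial w_g}=\frac{\mathrm d\tilde m_g}{\mathrm dw_g}\sum_{j=1}^b\mathbf E[\partial_{gj}f\mid w],$$
so $\|\nabla F\|_2^2\le b\,\mathbf E[\Gamma\mid w]$. By Lemma 2,
$$\operatorname{Var}(f)=\mathbf E\operatorname{Var}(f\mid w)+\operatorname{Var}(F)\le(1+3b/d)\,\mathbf E\Gamma .$$
The mean of $x_i$ given $x_{-i}$ is an average of values $\tilde m_g$, so $\operatorname{Var}(f\mid x_{-i})\ge0.64(\partial_if)^2$. Comparing with (1), and using $n=bd\le b^2$, we obtain $1/\gamma\le(n+3b^2)/0.64\le7b^2$.

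*The decoder.* Take the majority sign in each group and return the nearest codeword. Lemma 2 with $f(w)=a\cdot w$ gives $\mathbf E\sum_g(1-a_gw_g)\le\sqrt3$. So the expected number of groups with $a_gw_g<1/2$ is at most $4$.

In any other group, $a_g\tilde m_g\ge m(1/2)\ge1/5$, and Chebyshev's inequality bounds the conditional probability of a wrong or tied majority by $25/b$. The expected number of wrong signs is thus at most $4+25d/b\le29$. Decoding succeeds when fewer than $d/8$ signs are wrong, so it fails with probability at most $232/d<0.1$. ∎

### Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound, we first show that for $b\ge d\ge3000$, $n=bd$ and $L\ge1$,
$$Q\big(nL,\,L,\,1/(8b^2)\big)\ge10^{-9}\,nbL^2.\tag{7}$$

*The hard models.* Use the prior of Lemma 3, and put $\rho=2\eta/L\le1024/(bL)<1$. Draw $a$ uniformly from $\mathcal C$. Give each spin $x_{gj}$ a family of $\Delta$ unary factors $(L/\Delta)\mathbf 1[x_{gj}=\sigma]$. Given $a$, the signs $\sigma\in\{\pm1\}$ are independent, and those in group $g$ have mean $\rho a_g$. The energies are $nL$ and $L$, and the prior, scopes and bounds do not depend on $a$.

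As $\Delta\to\infty$, the resulting field on $x_{gj}$ converges in probability to $\eta a_g$. The target and its gap are continuous functions of the $n$ fields. So for large $\Delta$, with probability at least $0.99$, the model has gap at least $1/(8b^2)$ and its target is within $0.01$ of $\pi^a$.

*The information bound.* Take a sampler that meets Definition 2 with bound $q$. Stop it if it attempts more than $20q$ reads, and otherwise decode its output. This recovers $a$ with probability at least
$$0.9-\tfrac14-\tfrac1{20}-0.02>\tfrac12 .$$
Compare the transcript with the one obtained when all the signs are fair. Each new read adds at most $\rho^2$ to the Kullback–Leibler divergence. By the chain rule, the mutual information between $a$ and the transcript is at most $20q\rho^2$. Fano's inequality now gives
$$20q\rho^2\ge\tfrac12\log|\mathcal C|-\log2\ge d/20 .$$
Hence $q\ge db^2L^2/(400\cdot1024^2)$, which proves (7).

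*General parameters.* Put $n_0=\Psi/L$ and
$$b=\big\lfloor\min\big((8\gamma)^{-1/2},\,n_0/3000\big)\big\rfloor,\qquad d=\lfloor n_0/b\rfloor .$$
For large enough $C$ we have $b^2\ge n_0$, so $b\ge d\ge3000$. Also $n_0/2\le bd\le n_0$ and $1/(8b^2)\ge\gamma$. The models in (7) are therefore admissible, and $nbL^2=\Omega(\Psi\min(\Psi,L/\sqrt\gamma))$.

*Uniform prior.* Suppose $L^2\ge3\Psi$, so that $L/3\ge n_0\ge n$, and carry out the construction with $\Psi/3$ and $L/3$. By (6), flipping one spin changes $\mu$ by a factor of at most $3$. We can thus replace the prior by one additional factor $\log(\mu/\min\mu)$, with bound $n\log3$. The energies remain at most $\Psi$ and $L$, and reading this factor reveals nothing about $a$. ∎

### Proof of Theorem 3

*Part 1.* A query defines a model on $x$ with total energy $nL$ and local energy $L$, the field being its prior. Its target is a product measure, so $\gamma=1/n$. The law of the counts in Algorithm 1 does not depend on the query, and $\log W_s$ is a sum of functions on the kept edges. Apply Theorem 1, or keep all edges if that is cheaper.

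*Many fields are inaccurate.* We take $c=2^{-31}$. Put $k=\max(1,\mathbf E|S|/n)$. In Parts 2 and 3 we may assume $k\le2^{-19}n$, since otherwise the bounds hold. Put $p=\min(L^2/(256k),1)$, so that $np\ge2048$.

Given $v$, the true field on each hidden spin is $h+\theta$, where $\theta=\frac L{2n}\sum_jv_j$. In the pruned model the hidden spins are independent with fields $h+Y_i$, where $Y_i$ depends on $v$ only through the neighbors of $i$ in $S$. Let $\xi_i=Y_i-\theta$.

Independently of the pruning, draw a fair sign $\omega$, and then independent spins $v_j$ with mean $\omega\rho$, where $\rho=1/(4\sqrt k)$. A uniformly chosen $i$ has degree at most $2k$ with probability at least $1/2$. For such an $i$, Pinsker's inequality shows that the law of its neighbors is within $1/4$ of uniform for either value of $\omega$. Hence $\omega Y_i\le0$ with conditional probability at least $1/4$.

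By Chebyshev's inequality, $\omega\theta<L\rho/4$ has probability at most $64k/n\le1/16$. So $|\xi_i|\ge L\rho/4$ with probability at least $1/8-1/16=1/16$. It follows that the event
$$\mathcal B=\big\{\text{at least }n/32\text{ indices }i\text{ have }\min(\xi_i^2,1)\ge p\big\}$$
has probability at least $1/32$.

*Part 3.* For a deterministic pruning, fix a $v$ for which $\mathcal B$ holds and take $h=-\theta$. The true answer is uniform, while the pruned answer has independent coordinates with means $\tanh\xi_i$. Their Hellinger affinity is at most
$$\prod_i\big(1-\tfrac18\tanh^2\xi_i\big)\le e^{-np/512}<\tfrac12,$$
where we used $\tanh^2\xi\ge\frac12\min(\xi^2,1)$. Their total variation distance therefore exceeds $1/2$, which contradicts accuracy.

*Part 2.* For a random pruning, errors of opposite signs could cancel. We rule this out by comparing the two queries $h=-\theta\pm1$. Let $t=\tanh1$. Overwrite each coordinate of the answer by $\mp1$, independently with probability $t/(1+t)$. This makes both true answers uniform. So the processed pruned answers $X^\pm$ each have law within $\varepsilon$ of uniform.

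Given $v$ and the pruning, the coordinates of $X^\pm$ are independent with means $(\tanh(\xi_i\pm1)\mp t)/(1+t)$. The mean of $X_i^-$ exceeds that of $X_i^+$ by
$$\frac{2t}{1+t}\cdot\frac{\cosh2\xi_i-1}{\cosh2\xi_i+\cosh2}\ \ge\ \frac14\min(\xi_i^2,1).$$
This is nonnegative for either sign of $\xi_i$. We can therefore couple the coordinates independently so that $X^-\ge X^+$.

Let $N$ be the number of disagreements. On $\mathcal B$, it is conditionally a sum of independent indicators with mean at least $np/256\ge8$. By Chebyshev's inequality, $\Pr(N\ge np/512)\ge1/64$. Also $|\sum_iX_i^+|>16\sqrt n$ has probability at most $1/256+\varepsilon\le1/128$.

Let $T(x)$ be $\sum_ix_i/(32\sqrt n)$, clipped to $[-1,1]$. Then $T(X^-)\ge T(X^+)$ always. With probability at least $1/128$, the difference is at least $\min(\sqrt n\,p/8192,\,1/2)$. Accuracy gives
$$4\varepsilon\ge\mathbf E\big[T(X^-)-T(X^+)\big]\ge\frac1{128}\min\Big(\frac{\sqrt n\,p}{8192},\frac12\Big).$$
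Since $\varepsilon\le2^{-31}$, we conclude that $\sqrt n\,p\le2^{22}\varepsilon<1$. Hence $p=L^2/(256k)$, and $k\ge2^{-30}L^2\sqrt n/\varepsilon>1$. Therefore $\mathbf E|S|=nk\ge2^{-30}L^2n^{3/2}/\varepsilon$. ∎
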